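\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Ch}{Ch}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of trajectory balance\\for adversarial flow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial flow networks (AFlowNets) are game-playing agents specified by local
balance constraints on a game tree. For two-player zero-sum games with
branch-adjusted rewards, Jiralerspong et al.\ showed that the unique solution of
these constraints is characterized by a single equation per complete game, called
trajectory balance. We give a short, self-contained proof in which both directions
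come from one formula for the players' flows. The formula contains an auxiliary
policy, and multiplying the two flows at terminal states shows that this policy is
uniform. The proof does not need alternating moves, and it extends to general-sum
games.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative flow networks \citep[GFlowNets;][]{bengio2021} learn to sample the
terminal states of a graph with probabilities proportional to a reward. They can be
trained with constraints on individual transitions or with \emph{trajectory balance}
\citep[TB;][]{tb2022}, a constraint on whole trajectories.

\citet{afn} brought these ideas to games. In their \emph{adversarial flow networks}
(AFlowNets), every player has a flow function subject to \emph{expected detailed
balance} (EDB) constraints. Their main theorem (Proposition~4 of that paper) concerns
two-player zero-sum games with rewards divided by branching factors. It says that a
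pair of policies solves the EDB constraints exactly when it satisfies a TB
constraint, in which no flow function appears. This justifies the loss with which
they train tic-tac-toe and Connect-4 agents.

The original proof treats the two directions by different methods, one through a
product of flows and the other through an induction over game trees. We show that a
single formula suffices for both. This paper contains two results:
\begin{enumerate}[nosep,leftmargin=*,label=(\arabic*)]
\item A short proof of the full theorem, including existence and uniqueness of the
solution, that uses no earlier result about flow networks (\S\ref{sec:zero_sum}).
\item A TB constraint for arbitrary positive rewards, given by the same proof, and a
description of all rewards for which the original constraint is valid
(\S\ref{sec:general_sum}).
\end{enumerate}
Complete proofs are in \S\ref{sec:proofs}.

\section{Background}

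\subsection{AFlowNets in two-player games}
\label{sec:afn}

\paragraph{Setting.}
A game is a finite tree with states $\gS$, root $s_0$ and terminal states (leaves)
$\gX$, together with a partition $\gS\setminus\gX=\gS_1\sqcup\gS_2$ and rewards
$R_1,R_2:\gX\to\R_{>0}$. At $s\in\gS_i$, player $i$ moves to a state in the set
$\Ch(s)$ of children of $s$. We always write $j$ for the opponent of $i$. The players
need not alternate.

A \emph{policy} $P$ gives a probability distribution $P(\cdot\mid s)$ on $\Ch(s)$ at
each nonterminal state $s$. Its restrictions $P_1,P_2$ to $\gS_1,\gS_2$ are the two
players' policies. If $s_0\to\dots\to s_n=s$ is the path to a state $s$, put
\[
  P_i[s]=\prod_{k<n:\;s_k\in\gS_i}P(s_{k+1}\mid s_k),
  \qquad P[s]=P_1[s]\,P_2[s].
\]
Thus $P[s]$ is the probability that a game played according to $P$ visits $s$. It
equals the sum of $P[x]$ over the terminal states $x$ in the subtree rooted at $s$.
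We use the same notation for every policy, in particular for the \emph{uniform
policy} $U(s'\mid s)=1/|\Ch(s)|$.

\paragraph{EDB constraints.}
Following \citet{afn}, a policy $P$ and flows $F_1,F_2:\gS\to\R_{>0}$ are
\emph{jointly optimal} if, for both $i=1$ and $i=2$,
\begin{align}
  F_i(s')&=F_i(s)\,P(s'\mid s)
    &&\text{for } s\in\gS_i,\ s'\in\Ch(s),\label{eq:own}\\
  F_i(s)&=\sum_{s'\in\Ch(s)}P(s'\mid s)\,F_i(s')
    &&\text{for } s\in\gS_j,\label{eq:opp}\\
  F_i(x)&=R_i(x)
    &&\text{for } x\in\gX.\label{eq:leaf}
\end{align}

\paragraph{Branch-adjusted rewards.}
Let $B_i(x)$ be the product of $|\Ch(s)|$ over the states $s\in\gS_i$ on the path to
$x$, so that $B_i(x)=1/U_i[x]$. The rewards are \emph{branch-adjusted zero-sum} if
$R_i=R_i^\circ/B_i$ for positive functions $R_1^\circ,R_2^\circ$ with
$R_1^\circ R_2^\circ=1$. In our notation, this says
\begin{equation}
  R_1(x)R_2(x)=U[x]\qquad\text{for all }x\in\gX.
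  \label{eq:zero_sum}
\end{equation}

\subsection{The past approach to trajectory balance in games}
\label{sec:past}

\citet{afn} obtain the joint optimum from a recurrence (their Proposition~2) and
show that $F_1F_2$ satisfies flow matching (their Proposition~3). To derive TB, they
check that $1/(B_1B_2)$ also satisfies flow matching, identify the two functions, and
use this to eliminate $F_2$ from a product along a trajectory.

The converse is the longer part of their argument. They prove that TB has at most one
solution, by strong induction over all game trees and admissible rewards. The
inductive step deletes a set of sibling leaves, defines new rewards for both players,
verifies TB in the smaller game, and recovers the policy on the deleted edges.
Existence and the first direction then identify the solution with the joint optimum.
We know of no simpler proof in the literature.

\section{Method: Trajectory balance from an auxiliary policy}

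\subsection{Branch-adjusted zero-sum games}
\label{sec:zero_sum}

The following is Proposition~4 of \citet{afn}, together with the existence and
uniqueness statement to which it refers, and without the assumption of alternating
moves.

\begin{proposition}
\label{prop:tb}
A game with branch-adjusted zero-sum rewards has exactly one jointly optimal triple
$(P,F_1,F_2)$. Moreover:
\begin{enumerate}[nosep,leftmargin=*,label=(\alph*)]
\item This triple satisfies, with $Z=F_1(s_0)$, the TB constraint
\begin{equation}
  Z\,P_1[x]=R_1(x)\,B_2(x)\,P_2[x]\qquad\text{for all }x\in\gX.
  \label{eq:tb}
\end{equation}
\item Any policy that satisfies \eqref{eq:tb} for some real number $Z$ is the jointly
optimal policy.
\end{enumerate}
\end{proposition}

\paragraph{The auxiliary policy.}
The terms of the sum \eqref{eq:opp}, divided by their total, form a distribution
$Q(\cdot\mid s)$. Each move then multiplies the mover's flow by $P$ and the other
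player's flow by $Q/P$. In the product of the two flows, $P$ cancels. Hence $Q$
reaches terminal states in proportion to $R_1R_2$, and \eqref{eq:zero_sum} forces
$Q=U$. TB is just the statement that these multipliers carry $F_1$ from $Z$ at the
root to $R_1(x)$ at $x$. For the converse, the same multipliers serve as the
definition of the flows.

\paragraph{Example.}
Let player 1 choose between a draw $x_0$ and a state $s$, at which player 2 chooses
between $x_1$ and $x_2$. Take $R_1^\circ=(1,2,\frac12)$ on $(x_0,x_1,x_2)$, so that
$R_1=(\frac12,1,\frac14)$ and $R_2=(1,\frac14,1)$. The optimal policy is
$(\frac15,\frac45)$ at $s$ and $(\frac59,\frac49)$ at $s_0$. The two instances of
\eqref{eq:opp} read $F_1(s)=\frac15+\frac15$ and $F_2(s_0)=\frac59+\frac59$. Each sum
has equal terms, which is the statement $Q=U$, and TB holds with $Z=\frac9{10}$.

\paragraph{Comparison with the original proof.}
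Table~\ref{tab:comparison} lists the steps of the two proofs. The largest saving is in
(b), where a substitution replaces the induction over games. In our proof the tree and
the rewards never change, and neither direction uses the other. The existence argument
is the same backward recursion as in \citet{afn}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lp{0.45\linewidth}p{0.33\linewidth}@{}}
\toprule
 & \citet{afn} & This paper\\
\midrule
Part (a)
 & Prove flow matching for $F_1F_2$ and for $1/(B_1B_2)$, identify them, eliminate
   $F_2$, telescope
 & Telescope to get \eqref{eq:flows}, multiply, deduce $Q=U$\\[3pt]
Part (b)
 & Induct over games by pruning the tree and redefining rewards, then apply existence
   and (a)
 & Set $Q=U$ in \eqref{eq:flows}\\
\bottomrule
\end{tabular}
\caption{The steps in the two proofs of Proposition~\ref{prop:tb}.}
\label{tab:comparison}
\end{table}

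\subsection{General-sum games}
\label{sec:general_sum}

The proof never uses that $U$ is uniform. For arbitrary positive rewards, let $m(s)$
be the sum of $R_1(x)R_2(x)$ over the terminal states $x$ in the subtree rooted at
$s$. The policy $W(s'\mid s)=m(s')/m(s)$ reaches terminal states in proportion to
$R_1R_2$, so it can take the place of $U$.

\begin{proposition}
\label{prop:general}
For any rewards $R_1,R_2:\gX\to\R_{>0}$:
\begin{enumerate}[nosep,leftmargin=*,label=(\alph*)]
\item The conclusions of Proposition~\ref{prop:tb} hold with $B_2(x)$ replaced by
$1/W_2[x]$ in \eqref{eq:tb}.
\item The jointly optimal policy satisfies the unmodified constraint \eqref{eq:tb} for
some $Z$ if and only if $W(\cdot\mid s)$ is uniform for every $s\in\gS_2$.
\end{enumerate}
\end{proposition}

So every two-player AFlowNet has a TB constraint. The role of the branch adjustment in
a zero-sum game is to make $W$ known in advance, so that the constraint can be
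evaluated by counting legal moves.

\section{Related work}
\label{sec:rw}

\paragraph{Flow networks in games.}
Two ingredients of our argument come from \citet{afn}. They introduce the distribution
$Q$ in their \S3.1, as a way to avoid a sum over children during training, but do not
use it in their proof of TB. The idea of multiplying the two flows is their
Proposition~3. Our contribution is to join the two players' distributions $Q$ into one
policy, observe that it is uniform, and read both directions from the resulting
formula. \citet{artman2026} adapt the recurrence and product-flow arguments of
\citet{afn} to games of incomplete information.

\paragraph{Trajectory balance and control.}
Recovering a flow from a policy and a constant $Z$, as we do in part (b), is also how
TB is justified for a single agent \citep[Proposition~1]{tb2022}. The passage from $P$
to $Q$ is a Doob $h$-transform, a reweighting familiar in control as inference
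\citep{kappen2012,levine2018}. Splitting the probability of reaching a state into one
factor per player is standard for extensive-form games
\citep[e.g.,][]{zinkevich2007}. Soft Q-learning for two-player games
\citep{graumoya2018} starts from one value function shared by the players, whereas the
EDB constraints start from two separate flows.

\section{Discussion}

Trajectory balance for AFlowNets reduces to the fact that a policy on a tree is
determined by the distribution of its terminal state, when that distribution has full
support. The cancellation behind this reduction is special to two players: the mover
contributes a factor $P$ and the single opponent a factor $1/P$. For general-sum
games, the constraint of Proposition~\ref{prop:general} contains the policy $W$, which
could be learned as an ordinary GFlowNet with reward $R_1R_2$. We have not tested
whether this gives a useful training method.

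\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:tb}]
\emph{Existence and uniqueness.}
Start from \eqref{eq:leaf} and work towards the root. At $s\in\gS_i$, given positive
flows at the children, the only solution of \eqref{eq:own} is
$F_i(s)=\sum_{s'\in\Ch(s)}F_i(s')$ and $P(s'\mid s)=F_i(s')/F_i(s)$. Then
\eqref{eq:opp}, applied to player $j$, prescribes $F_j(s)>0$.

\medskip
\emph{Part (a).}
By \eqref{eq:own}, every move has positive probability under $P$. For $i=1,2$ and
$s\in\gS_j$, set
\[
  Q(s'\mid s)=P(s'\mid s)\,F_i(s')/F_i(s).
\]
By \eqref{eq:opp}, $Q$ is a policy. A move $s\to s'$ multiplies $F_i$ by
$P(s'\mid s)$ if player $i$ makes it, and by $Q(s'\mid s)/P(s'\mid s)$ otherwise. So,
with $Z_i=F_i(s_0)$,
\begin{equation}
  F_1(s)=Z_1\,\frac{P_1[s]\,Q_2[s]}{P_2[s]},
  \qquad
  F_2(s)=Z_2\,\frac{P_2[s]\,Q_1[s]}{P_1[s]}.
  \label{eq:flows}
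\end{equation}
Multiplying these at a terminal state $x$ gives $U[x]=Z_1Z_2\,Q[x]$, by
\eqref{eq:leaf} and \eqref{eq:zero_sum}. Summing over the terminal states of a subtree
gives $U[s]=Z_1Z_2\,Q[s]$ for every state $s$. Dividing this equation at a child by
the one at its parent gives $Q=U$. Thus $Q_2[x]=1/B_2(x)$, and the first formula of
\eqref{eq:flows} at $s=x$ is \eqref{eq:tb}.

\medskip
\emph{Part (b).}
Let $P$ and $Z$ satisfy \eqref{eq:tb}. We first rule out zeros. A trajectory made of
positive-probability moves shows that $Z>0$. If some move had probability zero, we
could take one nearest the root and continue from it to a terminal state by
positive-probability moves. Exactly one side of \eqref{eq:tb} would then vanish, which
is impossible.

We can therefore define positive flows by \eqref{eq:flows}, with $Q=U$, $Z_1=Z$ and
$Z_2=1/Z$. A move by player $i$ multiplies $F_i$ by $P(s'\mid s)$, which is
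\eqref{eq:own}. At $s\in\gS_j$ we have $P(s'\mid s)F_i(s')=U(s'\mid s)F_i(s)$, and
summing over $s'$ gives \eqref{eq:opp}. Finally, \eqref{eq:tb} says that
$F_1(x)=R_1(x)$, and then $F_1(x)F_2(x)=U[x]=R_1(x)R_2(x)$ gives $F_2(x)=R_2(x)$.
Hence $(P,F_1,F_2)$ is jointly optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
\emph{Part (a).}
Dividing $R_2$ and $F_2$ by the same positive constant preserves
\eqref{eq:own}--\eqref{eq:leaf} and leaves $W$ unchanged, so we may assume that
$m(s_0)=1$. Then $R_1(x)R_2(x)=W[x]$. The preceding proof used only that $U$ is a
policy with positive probabilities that satisfies \eqref{eq:zero_sum}, and that
$B_2(x)=1/U_2[x]$. It therefore applies with $W$ in place of $U$ and $1/W_2[x]$ in
place of $B_2(x)$.

\medskip
\emph{Part (b).}
If $W$ is uniform on $\gS_2$, the modified and unmodified constraints coincide.
Conversely, suppose that the jointly optimal policy satisfies \eqref{eq:tb}. It also
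satisfies the modified constraint, and dividing one by the other gives
$W_2[x]=c\,U_2[x]$ for a constant $c>0$. The policy $Q$ that follows $U$ on $\gS_1$
and $W$ on $\gS_2$ then has $Q[x]=c\,U[x]$ for all $x\in\gX$. Summing over subtrees
and dividing child by parent, as before, gives $Q=U$. So $W$ is uniform on $\gS_2$.
\end{proof}

\end{document}
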